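\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\mc}{\mathcal{M}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\prob}{\mathfrak{P}}
\newcommand{\pmat}{\mathbf{P}}
\newcommand{\tran}{\mathbf{T}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\pos}{\mathrm{pos}(\graph)}
\newcommand{\negs}{\mathrm{neg}(\graph)}
\newcommand{\nul}{\mathrm{null}(\graph)}

\begin{document}
\title{A Short Proof of the Synthesis Equations for Parametric Markov Chains
and Separated B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li, Liu, Turrini, Hahn
and Zhang that describes the probability of a linear time property of a finite
parametric Markov chain by an equation system. The proof covers all almost
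separated generalized B\"uchi automata whose initial states have disjoint
languages, and all well-defined evaluations that preserve the graph of the
chain. It sums over the automaton states and applies the maximum principle,
without spectral theory or a construction of special words. The original
statement does not say which solution is meant, and we show that an arbitrary
one can be wrong. We prove that the least non-negative solution is the right
one, and that it becomes the only real solution when the zero constraints are
extended by a reachability condition.
\end{abstract}

\section{Introduction}

Probabilistic model checking asks how likely a system is to meet its
specification. When the system is a Markov chain with unknown transition
probabilities, one asks instead for parameter values that put this likelihood
in a given interval. This is the parameter synthesis problem.

For LTL specifications, a detour through deterministic automata can be doubly
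exponential. Courcoubetis and Yannakakis~\cite{CY95} obtained a single
exponential algorithm by refining the chain. Couvreur, Saheb and
Sutre~\cite{CSS03} matched this bound using \emph{separated} automata, in which
different states accept disjoint languages. Li et al.~\cite{LLTHZ16} carried
that approach over to parametric chains. Their main result
\cite[Theorem~2]{LLTHZ16} reads the probability off an equation system on the
product of the chain with a fully partitioned automaton. They prepare it with
an inductive construction of a path of the chain that forces a prescribed
fragment in the product, and a correspondence between paths that visit all
fragments infinitely often. The last step, to the equations, is explained
informally.

In this paper, we derive the theorem from one inequality. In a separated
automaton, a state with non-empty language has at most one predecessor per
letter. So if a non-negative function on the product satisfies the transition
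equations with ``$\le$'' in place of ``$=$'', and vanishes on states with empty
language, then its sum over the automaton states is subharmonic for the chain.
The maximum principle then applies. We use it once to show that the acceptance
probabilities satisfy the normalisation equations, and once to compare two
solutions. Besides the Markov property, the only outside facts needed are
K\"onig's lemma and the ergodicity of finite chains.

The statement in~\cite{LLTHZ16} needs some care. Its system can have several
solutions, and the claim is false if it is read as a claim about all of them
(Example~\ref{ex:many}). We prove that it holds for the least non-negative
solution of the unchanged system, and for every real solution once the zero
constraints are extended (Theorem~\ref{thm:main}). We assume only that the
automaton is almost separated and that its initial states have disjoint
languages. This includes the fully partitioned automata of the original
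theorem, and the almost fully partitioned ones to which it is applied. As
in~\cite{LLTHZ16}, evaluations must preserve the graph of the chain.

\paragraph{Related Work.}
The treatment of separated automata is due to~\cite{CSS03}, and we claim no
novelty for that level of generality. The link between separation and reverse
determinism is also well known; see~\cite{CM03,CSS03}.

The closest complete argument is that of Baier et al.~\cite{BKKKMW16,BKKMW23},
who handle the larger class of unambiguous automata. They classify the
components of the product by spectral radius, using Perron--Frobenius theory,
and normalise the system by means of \emph{cuts}
\cite[Lemmas~8, 10 and~12]{BKKMW23}. To reach the present theorem that way, one
must still relate their recurrent components to complete ones, and their cuts
to the sums used in~\cite{LLTHZ16}. Our proof needs none of these steps, but it
does not extend to all unambiguous automata.

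Several ingredients appear in~\cite{BKKMW23}: the equation $z=Bz$ below (their
Lemma~4), the event that a path has a lift within a part of a component (their
Proposition~14), and zero constraints on components that are not bottom (their
Lemma~12). Our Lemma~\ref{lem:max} takes over the role that the spectral facts
play there. The maximum principle itself is classical. Later
work~\cite{KW19,LPST25} develops faster algorithms for unambiguous automata.

\section{Preliminaries}

\paragraph*{Graph Theory.}
A \emph{strongly connected component} (SCC) of a finite directed graph is a
maximal non-empty set of vertices in which every vertex reaches every vertex by
a path with at least one edge. It is a \emph{bottom} SCC (BSCC) if it reaches
no other SCC. Every infinite path eventually stays in one SCC.

\paragraph*{Generalized B\"uchi Automata.}
A \emph{generalized B\"uchi automaton} (GBA)
$\aut=(\Sigma,Q,\tran,Q_0,\{F_1,\dots,F_k\})$ has a finite alphabet $\Sigma$, a
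finite set of states $Q$, a transition function
$\tran\colon Q\times\Sigma\to 2^Q$, initial states $Q_0\subseteq Q$, and sets
$F_i$ of transitions $(q,a,q')$. If $q'\in\tran(q,a)$, then $q$ is an
\emph{$a$-predecessor} of $q'$. A run is \emph{accepting} if it takes
transitions from each $F_i$ infinitely often. We write $\lang_q$ for the set of
infinite words with an accepting run from $q$, so that
$\lang(\aut)=\bigcup_{q\in Q_0}\lang_q$.

Let $Q'$ be the set of \emph{reenterable} states, those with some predecessor.
Following~\cite{LLTHZ16}, we call $\aut$
\begin{itemize}
\item \emph{almost separated} if the languages $\lang_q$ with $q\in Q'$ are
pairwise disjoint;
\item \emph{almost reverse deterministic} if each state of $Q'$ has exactly one
$a$-predecessor in $Q'$ for each $a\in\Sigma$;
\item \emph{fully partitioned} if the languages $\lang_q$ with $q\in Q$ are
pairwise disjoint and cover $\Sigma^\omega$, and \emph{almost fully
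partitioned} if this holds with $Q'$ in place of $Q$.
\end{itemize}

\section{Parametric Markov Chains and Probabilistic LTL}

A \emph{parametric Markov chain} (PMC) $\mc$ has a finite state set $S$, an
initial state $\bar s$, and a matrix $\pmat$ of rational functions in finitely
many parameters. An evaluation $\upsilon$ of the parameters is
\emph{well-defined} if it turns $\pmat$ into a stochastic matrix, and then
$\mc_\upsilon$ is the resulting chain. As in~\cite{LLTHZ16}, all well-defined
evaluations under consideration must give the same edges $(s,s')$, namely those
with $\pmat(s,s')>0$. Also as there, we take $\Sigma=S$, so that paths are
words.

From now on we fix such an evaluation and write $\pmat$ for the evaluated
matrix. Let $\prob_s$ be the probability measure on infinite paths from $s$.
Languages of GBAs are measurable~\cite{Vardi85}. We use the following textbook
fact \cite[Section~10.1]{BK08}.

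\begin{quote}
\emph{Ergodicity.} From every state, almost every path eventually stays in a
BSCC $K$ of $\mc$ and contains every finite path of $K$ infinitely often.
\end{quote}

The PLTL formula $\mathbb{P}_J(\varphi)$ holds if the probability of the LTL
formula $\varphi$ lies in the interval $J$. The tableau
construction~\cite{CGH94}, in the form given in~\cite{LLTHZ16}, translates
$\varphi$ into an almost separated GBA with one initial state. We therefore
work directly with automata.

\section{Correctness of the Synthesis Equations}

Throughout this section, $\aut$ is an almost separated GBA whose initial states
have pairwise disjoint languages.

\begin{definition}
The \emph{product graph} $\graph=\aut\times\mc$ has the vertex set $Q\times S$.
It has an edge $(q,s)\to(q',s')$ whenever $\pmat(s,s')>0$ and
$q'\in\tran(q,s)$; this edge \emph{carries} the transition $(q,s,q')$. A
\emph{lift} of a path $s_0s_1\dots$ of $\mc$ is a path
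$(q_0,s_0)(q_1,s_1)\dots$ of $\graph$.
\end{definition}

The lifts of an infinite path are thus the runs of $\aut$ on it, from arbitrary
states. The target of every edge lies in $Q'\times S$, and hence so does every
SCC of $\graph$.

\begin{definition}
For an SCC $C$ of $\graph$, let $\HH(C)$ be its projection to $S$. We call $C$
\begin{itemize}
\item \emph{accepting} if, for each $i$, some edge of $C$ carries a transition
of $F_i$;\footnote{Definition~5 of~\cite{LLTHZ16} asks for $(q,a,q')\in F_i$
for some letter $a$. This letter must be understood as the one that the edge
reads; see the end of Example~\ref{ex:many}.}
\item \emph{complete} if every finite path in $\HH(C)$ has a lift in $C$;
\item \emph{locally positive} if it is accepting and complete, and $\HH(C)$ is
a BSCC of $\mc$.
\end{itemize}
Let $\pos$ be the set of locally positive SCCs, and $\negs$ the set of BSCCs of
$\graph$ that are not locally positive. Let $\nul$ be the set of vertices from
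which no locally positive SCC is reachable.
\end{definition}

Every member of $\negs$ is a subset of $\nul$. Moreover,
\begin{equation}\label{eq:empty}
\lang_q=\emptyset\quad\text{implies}\quad(q,s)\in\nul .
\end{equation}
Indeed, if $(q,s)$ reaches an accepting SCC, then going there and repeating a
cycle through all of its edges gives an accepting run from $q$.

For $f\colon Q\times S\to\mathbb{R}$ we put
\[
(Bf)(q,s)=\sum_{(q,s)\to(q',s')}\pmat(s,s')\,f(q',s').
\]
Inequalities between functions are pointwise. The following lemma is the
maximum principle on which the proof rests.

\begin{lemma}\label{lem:max}
Let $d\colon Q\times S\to\mathbb{R}$ satisfy $0\le d\le Bd$, and let
$d(q,s)=0$ whenever $\lang_q=\emptyset$.
\begin{enumerate}
\item[(i)] If $K$ is a BSCC of $\mc$, then $d=Bd$ on $Q'\times K$. In
particular, if $d$ has a zero in an SCC $C$ with $\HH(C)=K$, then $d=0$ on $C$.
\item[(ii)] If $d=0$ on $Q'\times K$ for every BSCC $K$ of $\mc$, then $d=0$
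everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q'\in\tran(q,s)$, then $s\cdot\lang_{q'}\subseteq\lang_q$. By separation, a
state $q'$ with $\lang_{q'}\ne\emptyset$ therefore has at most one
$s$-predecessor in $Q'$. So $m(s)=\sum_{q\in Q'}d(q,s)$ satisfies
\begin{equation}\label{eq:sub}
m(s)\;\le\;\sum_{q\in Q'}(Bd)(q,s)\;\le\;\sum_{s'\in S}\pmat(s,s')\,m(s').
\end{equation}
Let $U\subseteq S$ be non-empty and closed under successors.
By~\eqref{eq:sub}, the states at which $m$ attains its maximum over $U$ are
again closed under successors, so they include a whole BSCC.

For (i), take $U=K$. Then $m$ is constant on $K$, so equality holds
throughout~\eqref{eq:sub} for $s\in K$. As $d\le Bd$, this gives $d=Bd$ on
$Q'\times K$. A zero of $d$ in this set passes to all its successors, and hence
through its SCC.

For (ii), take $U=S$. The maximum of $m$ is attained in a BSCC, so $m=0$. Thus
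$d$ vanishes at the target of every edge, and $d\le Bd=0$.
\qed
\end{proof}

We next consider the acceptance probabilities
\[
z(q,s)=\prob_s(\lang_q).
\]

\begin{lemma}\label{lem:basic}
We have $z=Bz$, and $z=0$ on $\nul$.
\end{lemma}

\begin{proof}
A word $sw$ is in $\lang_q$ exactly when $w\in\lang_{q'}$ for some
$q'\in\tran(q,s)$. These languages are disjoint, so the Markov property gives
$z=Bz$.

If $z(q,s)>0$, then some path from $s$ both belongs to $\lang_q$ and has the
ergodicity property, say with the BSCC $K$. Take an accepting lift of it from
$(q,s)$. This lift eventually stays in an SCC $C$, which must be accepting. The
projection of its tail lies in $K$ and contains every finite path of $K$. As no
edge leaves $K$, we get $\HH(C)=K$, and $C$ is complete. Hence
$(q,s)\notin\nul$.
\qed
\end{proof}

\begin{lemma}\label{lem:one}
If $C\in\pos$ and $s\in\HH(C)$, then $\sum_{q\,:\,(q,s)\in C}z(q,s)=1$.
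\end{lemma}

\begin{proof}
Fix an edge $e=(u\to u')$ of $C$, and let $p>0$ be the probability of the
underlying transition of $\mc$. For $(q,t)\in C$, let $d(q,t)$ be the
$\prob_t$-probability that the path has a lift that starts in $(q,t)$, stays in
$C$ and never takes $e$. This event is $\omega$-regular, hence measurable. Put
$d=0$ outside $C$; by~\eqref{eq:empty}, $d$ then vanishes on states with empty
language. A union bound over the first edge of the lift, which cannot be $e$,
gives
\[
d\le Bd\qquad\text{and}\qquad d(u)\le (Bd)(u)-p\cdot d(u').
\]
By Lemma~\ref{lem:max}(i), $d(u)=(Bd)(u)$. So $d(u')=0$, and therefore $d=0$
on $C$.

Apply this to every edge $e$ of $C$ and, by the Markov property, to every
suffix of the path. We find that for almost every path from $s$, each lift in
$C$ takes all edges of $C$ infinitely often, and so is accepting. Every
infinite path from $s$ does have a lift in $C$: its prefixes have one by
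completeness, and K\"onig's lemma applies. Thus the disjoint languages
$\lang_q$ with $(q,s)\in C$ together have $\prob_s$-probability $1$.
\qed
\end{proof}

\begin{corollary}\label{cor:split}
If $K$ is a BSCC of $\mc$, then each vertex of $Q'\times K$ lies in $\nul$ or
in a locally positive SCC.
\end{corollary}

\begin{proof}
Suppose that $(q,s)\in Q'\times K$ reaches some $C\in\pos$. Then $\HH(C)=K$. By
Lemma~\ref{lem:one}, $z$ is positive somewhere in $C$, so $z=Bz$ gives
$z(q,s)>0$. By separation, $\sum_{r\in Q'}z(r,s)\le1$, and the terms with
$(r,s)\in C$ already add up to $1$. Hence $(q,s)\in C$.
\qed
\end{proof}

We can now prove the theorem. Equations
\eqref{eq:step}--\eqref{eq:neg} are the system of \cite[Theorem~2]{LLTHZ16},
and \eqref{eq:null} is the extended form of~\eqref{eq:neg}.

\begin{theorem}\label{thm:main}
Let $\mc$ be a PMC and let $\aut$ be an almost separated GBA whose initial
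states have pairwise disjoint languages, for instance a fully partitioned one.
For $\graph=\aut\times\mc$, consider the equations
\begin{align}
\mu(q,s)&=\sum_{(q,s)\to(q',s')}\pmat(s,s')\,\mu(q',s')
  &&\forall q\in Q,\ s\in S,\label{eq:step}\\
\sum_{q\,:\,(q,s)\in C}\mu(q,s)&=1
  &&\forall C\in\pos,\ s\in\HH(C),\label{eq:pos}\\
\mu(q,s)&=0
  &&\forall C\in\negs,\ (q,s)\in C,\label{eq:neg}\\
\mu(q,s)&=0
  &&\forall (q,s)\in\nul.\label{eq:null}
\end{align}
For every well-defined evaluation $\upsilon$ that preserves the graph of $\mc$,
the function $z$ is
\begin{enumerate}
\item[(a)] the least non-negative solution of \eqref{eq:step}, \eqref{eq:pos}
and \eqref{eq:neg}, and
\item[(b)] the only real solution of \eqref{eq:step}, \eqref{eq:pos} and
\eqref{eq:null}.
\end{enumerate}
For this solution $\mu$ we have
$\prob^{\mc_\upsilon}(\lang(\aut))=\sum_{q_0\in Q_0}\mu(q_0,\bar s)$.
\end{theorem}

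\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:one}, $z$ satisfies all four equations.
The final formula holds for $z$ because the initial states have disjoint
languages. Both (a) and (b) now follow from one claim:
\begin{quote}
If $\mu$ and $\mu'$ satisfy \eqref{eq:step} and \eqref{eq:pos}, and
$\mu\le\mu'$ on $\nul$, then $\mu\le\mu'$ everywhere.
\end{quote}
For (a), take $\mu=z$ and let $\mu'$ be any non-negative solution. For (b),
apply the claim in both directions.

To prove the claim, let $d=\max(\mu-\mu',0)$. Since $Bd\ge0$ and
$Bd\ge B(\mu-\mu')=\mu-\mu'$, we have $d\le Bd$. Also $d=0$ on $\nul$, so
Lemma~\ref{lem:max} applies by~\eqref{eq:empty}. For $C\in\pos$,
equation~\eqref{eq:pos} rules out $\mu>\mu'$ on all of $C$. So $d$ has a zero
in $C$, and $d=0$ on $C$ by Lemma~\ref{lem:max}(i). By
Corollary~\ref{cor:split}, $d$ vanishes on $Q'\times K$ for every BSCC $K$ of
$\mc$. Lemma~\ref{lem:max}(ii) gives $d=0$.
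\qed
\end{proof}

In particular, whenever the original system determines the value of
$\sum_{q_0\in Q_0}\mu(q_0,\bar s)$, that value is correct. It does not always
determine it.

\begin{example}\label{ex:many}
Let $S=\{x,y\}$ and $\bar s=x$. From either state, $\mc$ moves to $x$ with
probability $p\in(0,1)$ and to $y$ with probability $1-p$. Let $\aut$ have the
transitions
\[
q_1\xrightarrow{x,y}q_1,\qquad q_1\xrightarrow{y}q_2,\qquad
q_2\xrightarrow{x}q_2,\qquad q_3\xrightarrow{x,y}q_3,
\]
the initial states $q_1$ and $q_2$, and the single accepting set
$\{(q_2,x,q_2),(q_3,y,q_3)\}$. Then $\lang_{q_1}=S^*yx^\omega$,
$\lang_{q_2}=\{x^\omega\}$, and $\lang_{q_3}$ consists of the words with
infinitely many $y$. So $\aut$ is fully partitioned and reverse deterministic.
It expresses $\mathsf{FG}\,x$, which has probability $0$.

The product has three SCCs. The SCC $\{q_3\}\times S$ is locally positive, and
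$\{(q_2,x)\}$ is the only member of $\negs$. The SCC $D=\{q_1\}\times S$ is
complete and not accepting. It is not bottom, so \eqref{eq:neg} does not
constrain it. For every real $c$, the values
\[
\mu(q_1,\cdot)=c,\qquad \mu(q_2,\cdot)=0,\qquad \mu(q_3,\cdot)=1
\]
solve \eqref{eq:step}--\eqref{eq:neg} and give the answer $c$. Either part of
Theorem~\ref{thm:main} selects $c=0$.

The same automaton shows why acceptance must refer to the letter that an edge
reads. Replace $\mc$ by the chain with $p=1$. If any letter were allowed, the
transition $(q_3,y,q_3)$ would make $\{(q_3,x)\}$ locally positive. Then
\eqref{eq:pos} would force $\mu(q_3,x)=1$, although
$x^\omega\notin\lang_{q_3}$.
\end{example}

For synthesis, part (b) is the convenient form. The sets $\pos$ and $\nul$ do
not depend on the evaluation, and $\nul$ is obtained from $\pos$ by one
backward search. An evaluation as in the theorem gives $\lang(\aut)$ a
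probability in $J$ exactly when \eqref{eq:step}, \eqref{eq:pos} and
\eqref{eq:null} have a real solution with
$\sum_{q_0\in Q_0}\mu(q_0,\bar s)\in J$.

\begin{remark}
Suppose that $\aut$ is also almost reverse deterministic, as the tableau
automata of~\cite{LLTHZ16} are. Then SCCs like $D$ are the only obstacle to
uniqueness. Let $\mathcal{D}$ be the set of complete, non-accepting SCCs whose
projection is a BSCC of $\mc$. We show that $z$ is the only real solution of
\eqref{eq:step} and \eqref{eq:pos} that vanishes on all members of
$\mathcal{D}$. So the original system has a unique solution if
$\mathcal{D}\subseteq\negs$.

By Corollary~\ref{cor:split} and Lemma~\ref{lem:basic}, $z$ is such a solution.
Let $\mu$ be any such solution, and let $d$ be the positive part of $\mu-z$ or
of $z-\mu$. Predecessors in $Q'$ are now always unique, so Lemma~\ref{lem:max}
holds without its condition on empty languages. As above, $d$ vanishes on the
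locally positive SCCs, and hence on every complete SCC whose projection is a
BSCC $K$. Since $d=Bd$ on $Q'\times K$, the vertices there with $d>0$ form a
set closed under predecessors within $Q'\times K$. Every vertex of $Q'\times K$
has such a predecessor, so this set, if non-empty, contains an SCC that is
closed in the same sense. Every finite path of $K$ can be lifted backwards
inside that SCC. It is therefore complete with projection $K$, a contradiction.
Lemma~\ref{lem:max}(ii) now gives $d=0$, so $\mu=z$.
\end{remark}

\section{Conclusion}

We have proved the synthesis equations of Li et al.\ for almost separated
automata whose initial states have disjoint languages, under evaluations that
preserve the graph of the chain. The acceptance probabilities form the least
non-negative solution of the original system, and the only real solution of the
system with extended zero constraints. Both the normalisation equations and the
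comparison of solutions follow from inequality~\eqref{eq:sub}, which reduces
them to the maximum principle for the chain itself.

\end{document}
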